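\documentclass[10pt]{amsart}
\usepackage{amssymb,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\T}{\mathbb T}
\newcommand{\U}{\mathbb U}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cK}{\mathcal K}
\newcommand{\cE}{\mathcal E}
\newcommand{\fg}{\mathfrak g}
\newcommand{\fn}{\mathfrak n}
\newcommand{\fk}{\mathfrak k}
\newcommand{\eps}{\varepsilon}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\id}{\operatorname{id}}

\title[A Hautus test under frequency constraints]{A Hautus test for frequency constrained controllability of a class of analytic systems on compact manifolds}
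\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{controllability, frequency constraints, discrete time systems, abnormal extremals, compact manifolds}

\begin{document}

\begin{abstract}
We determine when a real analytic discrete time control system on a compact connected manifold is controllable, at every sufficiently large horizon, by inputs whose discrete Fourier transforms are confined to prescribed open pass bands. The system is assumed to be invertible and either volume preserving, with a drift whose derivative grows at most polynomially under iteration, or driftless and symmetric. If it is controllable without frequency constraints, the only obstruction is a closed one-form along which the dynamics reduces to a scalar linear recursion that is out of resonance with the pass bands. In the absence of such a form, any two states are joined exactly by admissible controls of arbitrarily small amplitude, however narrow the bands. Consequently, the manifolds on which frequency constraints can destroy the controllability of a system of this class are precisely those that fiber over the circle.
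\end{abstract}

\maketitle

\section{Introduction}

The discrete time Pontryagin maximum principle (PMP) can accommodate hard constraints on the spectrum of the control. This was shown on Euclidean spaces in \cite{PC}, on matrix Lie groups in \cite{KPPCB}, and on smooth manifolds by Assif, Chatterjee and Banavar \cite{ACB}. Such constraints model the limited bandwidth of an actuator, or the need to keep away from the natural frequencies of a flexible structure.

A maximum principle takes the existence of a feasible control for granted, and it says something about the cost only if the cost multiplier is not zero. Frequency constraints put both in doubt. They may empty the feasible set \cite[Remark 3.7]{PC}, and they may make every extremal abnormal \cite[Proposition 4.2]{PC}. Both difficulties come down to one question: which states can still be reached once the spectrum of the control is restricted?

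The usual tools of geometric control do not answer it. They rely on concatenating controls, and a nonzero band-limited sequence cannot be switched off. Linearization does not answer it either, because a nonlinear system responds to sums of input frequencies, and the first sum that resonates may have arbitrarily many terms.

We consider real analytic systems on a compact manifold $M$ subject to
\begin{enumerate}[label=(\Roman*), leftmargin=*, widest=III]
\item prescribed initial and final states,
\item an arbitrarily small bound on the control amplitude, and
\item an arbitrary nonempty symmetric open pass band for each input.
\end{enumerate}
We treat two classes of systems. The first consists of volume preserving systems whose drift has polynomially growing derivatives. It includes isometric drifts and integrable twist maps. The second consists of symmetric driftless systems, such as sampled nonholonomic systems. The associated Lie algebra of vector fields may be infinite dimensional in both cases.

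Theorem \ref{th:main} gives a necessary and sufficient condition for (I)--(III) to be feasible for all endpoints and all large horizons. The condition resembles the Hautus test \cite{Hau}, with closed one-forms in the role of left eigenvectors, and it involves at most $b_1(M)$ independent forms. If $M$ does not fiber over the circle there is nothing to test, and a controllable system of either class stays controllable under every choice of pass bands.

Necessity is a short computation. Sufficiency rests on three ideas:
\begin{enumerate}[label=(\alph*), leftmargin=*]
\item By causality, the Volterra kernels of the system have one-sided support. A uniqueness theorem then shows that a kernel of high order which vanishes on the pass bands vanishes identically.
\item The directions missed by all kernels of high order form a nilpotent quotient of the system. Compactness of $M$ turns a failure of controllability in this quotient into a closed one-form.
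\item Widely separated band-limited pulses can be concatenated up to a negligible error. The error is removed by the inverse function theorem.
\end{enumerate}

We know of no earlier criterion of this kind for nonlinear systems on general manifolds. The closest results that we know concern linear systems: the normality conditions of \cite[\S4]{PC}, and the Hautus-type test of \cite{Ruan} for inputs that sum to zero over consecutive blocks. In \cite{BC}, pulses are designed for a spin system that keep it controllable despite a narrow bandwidth. Steering by oscillatory inputs \cite{MS,Liu} also exploits resonances, but there the designer is free to choose the frequencies. For controllability without frequency constraints see \cite{JS,AS} in discrete time and \cite{Lob,Jou} on compact manifolds. Several of our tools come from that theory. We use the vector fields of Jakubczyk and Sontag \cite{JS}, Krener's maximal rank argument \cite{Kre}, and recurrence in the manner of Lobry \cite{Lob}. The link between finite Volterra series and nilpotency behind (b) goes back to Crouch \cite{Cro}. An early use of the topology of the state space to strengthen accessibility is in \cite{SJ}.

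\section{Preliminaries}

We write $\N=\{0,1,\dots\}$ and $\T=\{z\in\C:|z|=1\}$. The space $\R^m$ carries the maximum norm, $e_1,\dots,e_m$ is its standard basis, and $v^k$ is the $k$th component of $v$. For $\alpha\in\N^m$ we put $|\alpha|=\sum_k\alpha_k$ and $v^\alpha=\prod_k(v^k)^{\alpha_k}$. Analytic means real analytic. The pullback of a vector field $Y$ by a diffeomorphism $F$ is $F^*Y=(DF)^{-1}\,Y\circ F$. We often write compositions of maps as products.

The Fourier transform of a sequence $(c_t)_{t\in\Z}$ is $\widehat c(z)=\sum_tc_tz^{-t}$ for $z\in\T$. Rapidly decreasing sequences correspond to smooth functions, and sequences of polynomial growth to distributions. A quantity is $O(N^{-\infty})$ if it is $O(N^{-j})$ for every $j$.

Besides the theorems of Sard and Whitney and the Poincar\'e recurrence theorem, we use the following results.

\begin{theorem}[Tischler \cite{Tis}]\label{th:tischler}
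A compact manifold without boundary that carries a nowhere vanishing real closed one-form fibers over the circle.
\end{theorem}

\begin{theorem}[Morrey, Grauert \cite{Gra}]\label{th:grauert}
A compact analytic manifold embeds analytically in a Euclidean space.
\end{theorem}

\begin{theorem}[Kronecker]\label{th:kronecker}
If all eigenvalues of an integer matrix lie in $\T$, then they are roots of unity.
\end{theorem}

We also need a classical uniqueness property of one-sided Fourier series.

\begin{lemma}\label{l:unique}
Let $\kappa:\N^n\to\C$ have polynomial growth. If the distribution $\sum_s\kappa(s)\zeta_1^{-s_1}\cdots\zeta_n^{-s_n}$ on $\T^n$ vanishes on a product of nonempty open arcs, then $\kappa=0$.
\end{lemma}

\begin{proof}
For $n=1$, the Poisson integral of the distribution is antiholomorphic in the disc and extends continuously by zero to the arc. It vanishes by the reflection principle. For $n>1$, test the last $n-1$ variables against functions supported in their arcs and apply the case $n=1$. This shows that $\kappa(s_1,\cdot)$ satisfies the hypothesis for each $s_1$, and induction applies.
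\end{proof}

\section{Problem setup}

Let $M$ be a compact connected analytic manifold without boundary, of dimension $d\ge1$, and let $\U=(-a,a)^m$. We study the system
\begin{equation}\label{e:sys}
x_{t+1}=f(x_t,u_t),\qquad x_t\in M,\quad u_t\in\U,
\end{equation}
where $f:M\times\U\to M$ is analytic and each $f_v=f(\cdot,v)$ is a diffeomorphism. The \emph{drift} is $\varphi=f_0$. Throughout, one of the following two conditions is assumed.
\begin{itemize}[leftmargin=2.5em]
\item[(C)] The maps $f_v$ preserve a probability measure $\vol$ with smooth positive density, and $\sup_x\|D\varphi^t(x)\|$ grows at most polynomially in $|t|$ for $t\in\Z$.
\item[(S)] $\varphi=\id$, and $f_{-v}=f_v^{-1}$ for all $v\in\U$.
\end{itemize}
For instance, (S) holds if $f_v$ is the time-one flow of $\sum_kv^kX_k$, where $X_1,\dots,X_m$ are arbitrary analytic vector fields.

A \emph{word} of length $r\ge1$ is an element $u=(u_0,\dots,u_{r-1})$ of $\U^r$, and we put $F_u=f_{u_{r-1}}\cdots f_{u_0}$. The system is \emph{controllable} if for all $x,y\in M$ there is a word $u$ with $F_u(x)=y$. This notion involves no frequency constraints.

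Fix nonempty open sets $B_1,\dots,B_m\subset\T$, each invariant under complex conjugation. These are the \emph{pass bands}. For a horizon $T$, let $V_T$ be the space of all $u\in(\R^m)^T$ such that, for each $k$,
\begin{equation}\label{e:freq}
\sum_{t=0}^{T-1}u^k_tz^{-t}=0\qquad\text{whenever }z^T=1\text{ and }z\notin B_k.
\end{equation}
This is the frequency constraint of \cite{PC,ACB}, with the permitted frequencies of the $k$th input being those in $B_k$. The elements of $V_T\cap\U^T$ are the \emph{admissible} controls. The \emph{endpoint map} from $x$ is
\[
\cE_x:V_T\cap\U^T\to M,\qquad \cE_x(u)=F_u(x).
\]
An admissible control $u$ is \emph{regular at $x$} if $\cE_x$ is a submersion at $u$.

For $\alpha\in\N^m\setminus\{0\}$, let $B^\alpha$ be the set of all products with $\alpha_k$ factors from $B_k$ for each $k$. It contains every frequency that can occur in the sequence $(u_t^\alpha)_t$ when $u$ is admissible. The sets $B^\alpha$ are open and invariant under conjugation, and $B^\alpha B^\beta=B^{\alpha+\beta}$. Each $B_k$ contains an arc, so we can fix $n_0\ge2$ with
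\begin{equation}\label{e:n0}
B^\alpha=\T\qquad\text{for }|\alpha|\ge n_0.
\end{equation}

\begin{definition}
A \emph{mode} of \eqref{e:sys} is a triple $(\theta,\lambda,b)$ such that
\begin{equation}\label{e:mode}
f^*\theta=\lambda\theta+db\qquad\text{on }M\times\U.
\end{equation}
Here $\theta\ne0$ is a closed complex-valued analytic one-form on $M$, $\lambda\in\C$, and $b:\U\to\C$ is analytic with $b(0)=0$. Write $\sum_\alpha b_\alpha v^\alpha$ for the Taylor series of $b$ at $0$. The mode is \emph{resonant} if $\lambda\in B^\alpha$ for some $\alpha$ with $b_\alpha\neq0$.
\end{definition}

In terms of the multivalued coordinate $z=\int\theta$, equation \eqref{e:mode} says that $z_{t+1}=\lambda z_t+b(u_t)+\text{const}$.

\section{Main result}

\begin{theorem}[Hautus test under frequency constraints]\label{th:main}
Let \eqref{e:sys} be an analytic system on a compact connected manifold that satisfies \textup{(C)} or \textup{(S)}, and let $B_1,\dots,B_m$ be pass bands. The following are equivalent.
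\begin{enumerate}[label=\textup{(\roman*)}, leftmargin=*, widest=iii]
\item There is $T_0$ such that, for all $T\ge T_0$ and $x,y\in M$, some admissible control of length $T$ steers $x$ to $y$.
\item For every $\eps\in(0,a)$ there are $T_0$ and $C$ such that, for all $T\ge T_0$ and $x,y\in M$, some admissible control $u$ of length $T$ steers $x$ to $y$, is regular at $x$, and satisfies
\[
\max_t|u_t|<\eps,\qquad \sum_t|u_t|\le C.
\]
\item The system is controllable, and each of its modes is resonant.
\end{enumerate}
\end{theorem}

The first consequence identifies the manifolds on which frequency constraints can do harm.

\begin{corollary}\label{c:top}
If $M$ does not fiber over the circle, then every controllable analytic system on $M$ satisfying \textup{(C)} or \textup{(S)} has property \textup{(ii)} for all pass bands. This applies whenever $b_1(M)=0$ or $\chi(M)\ne0$. If $M$ fibers over the circle, then it carries a controllable analytic system satisfying \textup{(S)} for which \textup{(i)} fails as soon as $1\notin B_1$.
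\end{corollary}

For symmetric driftless systems, pointwise state constraints can be imposed as well.

\begin{corollary}\label{c:state}
Assume \textup{(S)} and \textup{(iii)}. Let $\Omega\subset M$ be open and connected, and let $\Omega_0\subset\Omega$ be compact. Then \textup{(ii)} holds for $x,y\in\Omega_0$ with the additional requirement that $x_t\in\Omega$ for $t=0,\dots,T$.
\end{corollary}

Finally, fix $\eps\in(0,a)$ and continuously differentiable stage costs $c_t$, and consider the problem
\begin{equation}\label{e:ocp}
\text{minimize }\sum_{t=0}^{T-1}c_t(x_t,u_t)\quad\text{subject to \eqref{e:sys}, }\ x_0=x,\ x_T=y,\ u\in\Pi_T,
\end{equation}
where $\Pi_T=V_T\cap[-\eps,\eps]^{mT}$. A feasible $u$ is \emph{abnormal} if some nonzero $p\in T_y^*M$ satisfies $\langle p,D\cE_x(u)(u'-u)\rangle\le0$ for all $u'\in\Pi_T$. This is the PMP with zero cost multiplier, after the adjoint trajectory and the frequency multiplier have been eliminated.

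\begin{corollary}\label{c:pmp}
Suppose that the system of Theorem \ref{th:main} is controllable. If every mode is resonant, then for all large $T$ problem \eqref{e:ocp} has a solution for all $x,y$; moreover, for each $x$ and almost every $y$, no feasible control is abnormal. Otherwise there is an integer $n\ge1$ such that, whenever $n$ divides $T$, every feasible control is abnormal, and for each $x$ the feasible targets $y$ form a null set.
\end{corollary}

All four statements are proved in \S\ref{s:proof}.

\subsection*{Discussion}

\begin{remark}
The test is finite dimensional. By Lemma \ref{l:modes} below, the form $\theta$ of a mode of a controllable system is never exact. A mode is therefore determined by its cohomology class, which is an eigenvector of $\varphi^*$ on $H^1(M;\C)$. The eigenvalue $\lambda$ is always a root of unity.
\end{remark}

\begin{remark}
The system $x_{t+1}=x_t+(u_t)^3$ on $\R/\Z$, with a scalar input, satisfies (C) and is controllable. Up to a scalar, its only mode has $\theta=dx$, $\lambda=1$ and $b$ equal to the cube of the input. Take $B_1=\{e^{\pm i\omega}:\omega_1<\omega<\omega_2\}$ with $0<\omega_1<\omega_2\le2\pi/3$. Then (i) holds exactly when $\omega_2>2\omega_1$, that is, when the band is wider than an octave.
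\end{remark}

\begin{remark}
Consider the kicked rotor on $\R^2/\Z^2$ with two inputs,
\[
I_{t+1}=I_t+u_t^1\cos2\pi\vartheta_t+u_t^2\sin2\pi\vartheta_t,\qquad \vartheta_{t+1}=\vartheta_t+I_{t+1}.
\]
It satisfies (C). It is controllable because the increments of $I$ can be chosen freely in $(-a,a)$. It has no modes. Indeed, \eqref{e:mode} forces $\theta(\partial_I)\cos2\pi\vartheta$ and $\theta(\partial_I)\sin2\pi\vartheta$ to be constant, so $\theta(\partial_I)=0$. Then $\varphi^*\theta=\lambda\theta$ gives $\theta(\partial_I+\partial_\vartheta)=0$, so $\theta=0$. Thus (ii) holds for all pass bands, although the linearized system resonates only where $e^{2\pi iI}\in B_1\cup B_2$.
\end{remark}

\begin{remark}
Corollary \ref{c:top} fails for $C^\infty$ systems. On any $M$, choose smooth vector fields that span $TM$ and such that, near some point $x$, each of them is a coordinate field or zero. The resulting system of type (S) is controllable. Suppose that $1$ lies in the closure of no $B_k$. Then $1/(z-1)$ agrees on the pass bands with a smooth function on $\T$, so the partial sums of admissible controls are $O(a)$ uniformly in $T$. For small $a$, every admissible trajectory from $x$ stays in the chart and ends at $x$.
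\end{remark}

\begin{remark}
The growth condition in (C) keeps the tails of band-limited pulses, which cannot decay exponentially, from being amplified by the drift. We make no claim about drifts with exponentially growing derivatives. The proof also gives no explicit bound on $T_0$.
\end{remark}

\section{Proof of the main result}\label{s:proof}

The implication (ii)$\Rightarrow$(i) is trivial. The remaining implications are proved in five steps.
\begin{itemize}[leftmargin=*]
\item Step 1: A mode that is not resonant obstructs controllability, so (i)$\Rightarrow$(iii).
\item Step 2: We introduce band-limited pulses on $\Z$ and study the covectors that annihilate their variations.
\item Step 3: Under (iii), every such covector is zero.
\item Step 4: Under (iii), any two states are joined by a regular pulse.
\item Step 5: Pulses are converted into admissible controls, so (iii)$\Rightarrow$(ii).
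\end{itemize}

\subsection{Step 1}

\begin{lemma}\label{l:words}
Suppose that the system is controllable.
\begin{enumerate}[label=\textup{(\alph*)}, leftmargin=*]
\item For all $x,y$ there is a word $u$, of some length $r$, such that $F_u(x)=y$ and $\U^r\ni u'\mapsto F_{u'}(x)$ is a submersion at $u$.
\item For every $y$ there are $r$ and a nonempty open set $O\subset M$ such that each point of $O$ is steered to $y$ by a word of length $r$.
\end{enumerate}
\end{lemma}

\begin{proof}
The images of the countably many maps $\U^r\ni u\mapsto F_u(x)$ cover $M$. By Sard's theorem, one of these maps is a submersion at some word. Appending a word that leads on to $y$ proves (a). Part (b) follows from (a) and the implicit function theorem.
\end{proof}

\begin{lemma}\label{l:modes}
Let $(\theta,\lambda,b)$ be a mode of a controllable system. Then $\operatorname{Re}\theta$ or $\operatorname{Im}\theta$ vanishes nowhere, $\theta$ is not exact, and $\lambda$ is a root of unity.
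\end{lemma}

\begin{proof}
Let $\eta$ be $\operatorname{Re}\theta$ or $\operatorname{Im}\theta$, chosen so that $\eta\ne0$. Since $F_u^*\theta=\lambda^r\theta$ for every word of length $r$, the form $F_u^*\eta$ depends only on $r$. Suppose that $\eta(y)=0$, and take $r$ and $O$ from Lemma \ref{l:words}(b). Then $(\varphi^r)^*\eta$ vanishes on $O$, hence on $M$ by analyticity. This contradicts $\eta\ne0$.

So $\eta$ vanishes nowhere, and it is not exact because $M$ is compact. Thus $\lambda$ is an eigenvalue of $\varphi^*$ on $H^1(M;\C)$. This operator preserves the integral lattice. Its positive and negative powers grow at most polynomially, as one sees by integrating pulled back forms over fixed loops. Its eigenvalues therefore lie in $\T$, and Theorem \ref{th:kronecker} applies.
\end{proof}

\begin{proposition}\label{p:nec}
Suppose that a controllable system has a mode $(\theta,\lambda,b)$ that is not resonant. If $\lambda^T=1$, then no admissible control of length $T$ is regular at any point, and the image of each $\cE_x$ is a null set.
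\end{proposition}

\begin{proof}
Since $\lambda\in\T$, \eqref{e:n0} shows that $b$ is a polynomial. Iterating \eqref{e:mode} gives
\[
\cE_x^*\theta=d\sum_{t=0}^{T-1}\lambda^{T-1-t}\,b(u_t).
\]
Let $u\in V_T$ and $b_\alpha\ne0$. By Fourier inversion, $t\mapsto u_t^\alpha$ is a linear combination of sequences $z^t$ with $z^T=1$ and $z\in B^\alpha$. Each such $z$ differs from $\lambda$, so $\sum_{t<T}(z/\lambda)^t=0$. Hence $\cE_x^*\theta=0$. As $\theta$ vanishes nowhere, $\cE_x$ is nowhere a submersion, and its image is null by Sard's theorem.
\end{proof}

Property (i) implies controllability, and by Lemma \ref{l:modes} we have $\lambda^T=1$ for arbitrarily large $T$. This proves (i)$\Rightarrow$(iii).

\subsection{Step 2}

Fix $\eps\in(0,a)$ and a smooth embedding $M\subset\R^D$. Distances between maps into $M$ are measured in $\R^D$.

All derivatives of $\varphi^t$ grow at most polynomially in $|t|$. To see this, let $\rho$ be a smooth retraction of a neighborhood of $M$ onto $M$. Differentiating the iteration of $\varphi\rho$ a total of $j\geq2$ times gives a linear recursion for the $j$th derivative. Its homogeneous part is the first variational equation, and its forcing term is polynomially bounded in terms of the derivatives of lower order. Variation of constants and induction on $j$ give the claim for $t\geq0$. The same argument applies to $\varphi^{-1}$.

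For a sequence $u:\Z\to\U$ supported in $[t_0,t_1]$, define the \emph{scattering map}
\begin{equation}\label{e:S}
S(u)=\varphi^{-t_1-1}F_{(u_{t_0},\dots,u_{t_1})}\varphi^{t_0}.
\end{equation}
It is the composition, in order of increasing $t$, of the maps $g_{t,u_t}$, where $g_{t,v}=\varphi^{-t-1}f_v\varphi^t$. Since $g_{t,0}=\id$, it does not depend on the choice of $t_0$ and $t_1$. For the shift $(\tau u)_t=u_{t-1}$ we have
\begin{equation}\label{e:shift}
S(\tau^Nu)=\varphi^{-N}S(u)\varphi^N.
\end{equation}
The \emph{inverse system} $x_{t+1}=f_{u_t}^{-1}(x_t)$ satisfies the same standing assumptions. Its scattering map $S^-$ obeys
\begin{equation}\label{e:inverse}
S^-(\check u)=S(u)^{-1},\qquad\text{where }\check u_t=u_{-1-t}.
\end{equation}

Let $\ell^1_q$ be the space of sequences in $\R^m$ for which $\|u\|_q=\sum_t(1+|t|)^q|u_t|$ is finite.

\begin{lemma}\label{l:smooth}
For every $r\ge1$ there is $q$ such that $(u,x)\mapsto S(u)x$ extends to a $C^r$ map on $\{u\in\ell^1_q:\sup_t|u_t|<\eps\}\times M$, with derivatives up to order $r$ bounded on bounded sets. Each $S(u)$ is a diffeomorphism, and $S(u)^{-1}$ satisfies the same bounds. Under \textup{(C)}, $S(u)$ preserves $\vol$. Under \textup{(S)}, one can take $q=0$.
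\end{lemma}

\begin{proof}
Multiply $g_{t,v}(\rho(y))-\rho(y)$ by a fixed cutoff function that equals $1$ near $M$, and call the result $G_t(y,v)$. For some $q$, the derivatives of $G_t$ up to order $r+2$ are $O((1+|t|)^q)$ on $\R^D\times[-\eps,\eps]^m$. Since $G_t(\cdot,0)=0$, the derivatives in $y$ alone, up to order $r+1$, are $O((1+|t|)^q|v|)$.

For finitely supported $u$, the point $S(u)x$ is the final value of the recursion $y_{t+1}=y_t+G_t(y_t,u_t)$ started at $x$. Differentiate it $j\le r+1$ times with respect to $(u,x)$, in directions $(w^i,\xi^i)$ of norm at most one with $w^i$ finitely supported. The $j$th derivative $\Delta_t$ of $y_t$ satisfies
\[
\Delta_{t+1}=\bigl(I+\partial_yG_t(y_t,u_t)\bigr)\Delta_t+\Xi_t.
\]
If the derivatives of lower order are bounded, then
\[
|\Xi_t|\le C(1+|t|)^q\Bigl(|u_t|+\sum_i|w^i_t|\Bigr).
\]
Also $\sum_t\|\partial_yG_t(y_t,u_t)\|\le C\|u\|_q$. Gronwall's inequality and induction on $j$ bound $\Delta_t$ in terms of $\|u\|_q$ alone. So the derivatives of $S$ up to order $r$ are Lipschitz on bounded sets, and $S$ extends by density. The statements about the inverse follow from \eqref{e:inverse}. Invariance of $\vol$ passes to uniform limits.
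\end{proof}

A \emph{pulse} is a sequence $u:\Z\to\R^m$ such that each $\widehat{u^k}$ is smooth with compact support in $B_k$. The pulses form a vector space $\cP$ that is invariant under $\tau^{\pm1}$ and under $u\mapsto\check u$. Let $\cP_\eps$ consist of the pulses with $\sup_t|u_t|<\eps$. The variation of $S(u)x$ in a direction $w$, transported back to $x$, is
\[
\Lambda_u(x)w=\bigl(DS(u)(x)\bigr)^{-1}\frac{d}{ds}\Big|_{s=0}S(u+sw)x\ \in T_xM.
\]

For a word $u$, let $\partial_k$ denote differentiation with respect to the $k$th component of its last letter. Following \cite{JS}, define the analytic vector fields
\[
\Gamma^k_u=(DF_u)^{-1}\partial_kF_u.
\]
Let $\delta_t$ be the unit sequence at time $t$. For $u$ supported in $[t_0,t_1]$ and $t$ in that interval, \eqref{e:S} gives
\begin{equation}\label{e:causal}
\Lambda_u(x)(\delta_te_k)=\bigl((\varphi^{t_0})^*\Gamma^k_{(u_{t_0},\dots,u_t)}\bigr)(x).
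\end{equation}
In particular, the left side does not depend on the values of $u$ after time $t$.

The \emph{multidegree} of a monomial $\prod_tu_t^{\beta_t}$ is $\sum_t\beta_t\in\N^m$. For $\alpha\ne0$, take the coefficients of the monomials of multidegree $\alpha-e_k$ in the Taylor series of $\Gamma^k_u$ at $u=0$, for all $k$ and all word lengths. Let $\fg_\alpha$ be their real span. It is a space of analytic vector fields on $M$. Put $\fg_{\ge j}=\sum_{|\alpha|\ge j}\fg_\alpha$ and $\fg=\fg_{\ge1}$.

\begin{proposition}\label{p:causal}
Let $0<\delta<\eps$. Suppose that $p\in T_x^*M$ annihilates $\Lambda_u(x)w$ for all pulses $u,w$ with $\|u\|_0<\delta$. Then
\begin{equation}\label{e:filter}
\sum_{t\in\Z}c_t\,\bigl\langle p,((\varphi^t)^*Y)(x)\bigr\rangle=0
\end{equation}
for all $\alpha\ne0$, all $Y\in\fg_\alpha$, and all complex sequences $c$ with $\widehat c\in C_c^\infty(B^\alpha)$.
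\end{proposition}

\begin{proof}
Write $\alpha=e_k+e_{k_1}+\dots+e_{k_n}$ with $n\ge0$, and define the Volterra kernel
\[
K(t;t_1,\dots,t_n)=\frac{\partial^n}{\partial u^{k_1}_{t_1}\cdots\partial u^{k_n}_{t_n}}\Big|_{u=0}\langle p,\Lambda_u(x)(\delta_te_k)\rangle.
\]
By Lemma \ref{l:smooth}, $K$ is the kernel of a bounded multilinear form on some $\ell^1_q$, so it has polynomial growth. By \eqref{e:causal}, it vanishes unless $t_i\le t$ for all $i$.

Differentiating the hypothesis $n$ times at $u=0$ gives
\[
\sum_{t,t_1,\dots,t_n}K(t;t_1,\dots,t_n)\,w_t\,w^1_{t_1}\cdots w^n_{t_n}=0
\]
for all real scalar sequences with $\widehat w\in C^\infty_c(B_k)$ and $\widehat{w^i}\in C_c^\infty(B_{k_i})$. The pass bands are symmetric, so by multilinearity the same holds for complex sequences. Hence the distribution $\sum K(t;t_1,\dots,t_n)\zeta^t\zeta_1^{t_1}\cdots\zeta_n^{t_n}$ vanishes on $B_k\times B_{k_1}\times\dots\times B_{k_n}$. Replace the coordinate $\zeta$ by $\sigma=\zeta\zeta_1\cdots\zeta_n$. The distribution becomes
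\begin{equation}\label{e:dist}
\sum_{t\in\Z}\sum_{s\in\N^n}K(t;t-s_1,\dots,t-s_n)\,\sigma^t\zeta_1^{-s_1}\cdots\zeta_n^{-s_n}.
\end{equation}

By the definition of $B^\alpha$, each of its points lies in an open arc $J$ such that \eqref{e:dist} vanishes on a product of nonempty open arcs $J\times J_1\times\dots\times J_n$. Test the variable $\sigma$ against $\widehat c\in C_c^\infty(J)$ and, if $n\geq1$, apply Lemma \ref{l:unique}. This yields
\begin{equation}\label{e:kernel}
\sum_tc_tK(t;t-s_1,\dots,t-s_n)=0\qquad\text{for every }s\in\N^n.
\end{equation}
A partition of unity extends \eqref{e:kernel} to all $\widehat c\in C_c^\infty(B^\alpha)$.

For any $r\in\N$ with $r\ge s_1,\dots,s_n$, formula \eqref{e:causal} gives $K(t;t-s_1,\dots,t-s_n)=\langle p,((\varphi^{t-r})^*Y)(x)\rangle$, where
\[
Y=\frac{\partial^n\,\Gamma^k_{(v_0,\dots,v_r)}}{\partial v^{k_1}_{r-s_1}\cdots\partial v^{k_n}_{r-s_n}}\Big|_{v=0}.
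\]
Fields of this form span $\fg_\alpha$. A shift of $c$ does not change the support of $\widehat c$, so \eqref{e:filter} follows.
\end{proof}

\subsection{Step 3}

In this step the system is controllable. For concatenated words we have $\Gamma^k_{(u,u')}=F_u^*\Gamma^k_{u'}$. This gives the following rule.
\begin{itemize}[leftmargin=2.5em]
\item[($*$)] If $Y\in\fg_\alpha$, then the coefficient of a monomial of multidegree $\beta$ in the Taylor series of $F_u^*Y$ belongs to $\fg_{\alpha+\beta}$.
\end{itemize}
We shall use repeatedly that an analytic map from $\U^r$ to a finite dimensional space takes its values in the span of its Taylor coefficients at $0$.

Put $E_j(x)=\{Y(x):Y\in\fg_{\ge j}\}$. By ($*$), we have $(DF_u(x))^{-1}E_j(F_u(x))\subset E_j(x)$. So $\dim E_j$ cannot increase along a trajectory, and by controllability it is constant. Thus $E_j$ is an analytic subbundle of $TM$ that is invariant under every $F_u$. Lemma \ref{l:words}(a) shows that the vectors $\Gamma^k_u(x)$ span $T_xM$, so $E_1=TM$.

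Let $E=E_{n_0}$. We write $\bar Y$ for the section of $TM/E$ defined by a vector field $Y$. The pullbacks $F_u^*$ act bijectively on the sections of $TM/E$. Let $\fn_\alpha$, $\fn_{\ge j}$ and $\fn$ be the images of $\fg_\alpha$, $\fg_{\ge j}$ and $\fg$ under $Y\mapsto\bar Y$. Then $\fn_{\ge n_0}=0$.

\begin{lemma}\label{l:frame}
For every $y\in M$, evaluation at $y$ is an isomorphism from $\fn$ to $T_yM/E(y)$.
\end{lemma}

\begin{proof}
Surjectivity follows from $E_1=TM$. For injectivity we need an observation.
\begin{itemize}[leftmargin=2.5em]
\item[($**$)] Suppose that evaluation at each point is injective on a subspace $\mathfrak m\subset\fn$. If an analytic family $(Z_u)_{u\in\U^r}$ of sections of $TM/E$ has all its Taylor coefficients at $u=0$ in $\mathfrak m$, then $Z_u\in\mathfrak m$ for all $u$.
\end{itemize}
Indeed, $Z_u(x)$ is the value at $x$ of a unique element $\mu_x(u)\in\mathfrak m$. The map $\mu_x$ is analytic and its Taylor series does not depend on $x$. Hence $\mu_x$ does not depend on $x$.

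We show by downward induction on $j$ that evaluation at every point is injective on $\fn_{\ge j}$. The case $j=n_0$ is trivial. Let $j<n_0$, assume the claim for $j+1$, and let $Y\in\fg_{\ge j}$ satisfy $Y(y)\in E(y)$. Take $r$ and $O$ from Lemma \ref{l:words}(b). All words below have length $r$. We prove successively that $Y$ is a section of $E_{j+1},E_{j+2},\dots,E_{n_0}$, which gives $\bar Y=0$.

By ($*$), the field $F_u^*Y-(\varphi^r)^*Y$ is a section of $E_{j+1}$. For $x\in O$, choose $u$ with $F_u(x)=y$. Then $(F_u^*Y)(x)\in E(x)$, and hence $Y(\varphi^rx)\in E_{j+1}(\varphi^rx)$. This holds on the open set $\varphi^r(O)$, so by analyticity $Y$ is a section of $E_{j+1}$.

Now suppose that $Y$ is a section of $E_i$, where $j<i<n_0$. By the induction hypothesis, evaluation identifies each fiber of $E_i/E_{i+1}$ with the fixed space $W=\fn_{\ge i}/\fn_{\ge i+1}$. So $Y$ defines an analytic map $h:M\to W$ with $h(y)=0$. By ($*$) and ($**$), the pullback $F_u^*$ preserves $\fn_{\ge i}$ and $\fn_{\ge i+1}$, and it induces on $W$ an invertible map $L$ that does not depend on $u$. The section
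\[
Z_u=F_u^*\bar Y-(\varphi^r)^*\bar Y
\]
therefore corresponds to the map $L(h\circ F_u-h\circ\varphi^r)$.

On the other hand, $Z_u\in\fn_{\ge j+1}$ by ($*$) and ($**$). Its values lie in $E_i/E$, so the induction hypothesis gives $Z_u\in\fn_{\ge i}$. Thus $h\circ F_u-h\circ\varphi^r$ is constant on $M$. The maps $h\circ F_u$ and $h\circ\varphi^r$ have the same compact range, so this constant is zero. For $x\in O$ and a word $u$ with $F_u(x)=y$, we get $h(\varphi^rx)=h(y)=0$. By analyticity $h=0$, so $Y$ is a section of $E_{i+1}$.
\end{proof}

We can now apply ($**$) with $\mathfrak m=\fn$. It shows that $\bar\Gamma^k_u\in\fn$, and that $F_u^*$ restricts to an invertible linear map $A(u)$ of $\fn$ that is analytic in $u$. Let $A$ be the restriction of $\varphi^*$ to $\fn$. By ($*$) and finite dimensionality, $A$ maps each $\fn_\alpha$ onto itself.

\begin{lemma}\label{l:nilpotent}
The bracket of vector fields makes $\fn$ a nilpotent Lie algebra with $[\fn_\alpha,\fn_\gamma]\subset\fn_{\alpha+\gamma}$. The map $A$ is an automorphism of $\fn$ whose eigenvalues lie in $\T$. Moreover,
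\begin{equation}\label{e:ad}
\partial_kA(u)=\operatorname{ad}(\bar\Gamma^k_u)\,A(u).
\end{equation}
\end{lemma}

\begin{proof}
Every vector field $Z$ satisfies $\partial_k(F_u^*Z)=[\Gamma^k_u,F_u^*Z]$. Since $E$ is invariant, bracketing with $\Gamma^k_u$ preserves the sections of $E$. Differentiating in $u$ shows that the same is true of every $X\in\fg$. So these brackets act on sections of $TM/E$, and $\Gamma^k_u$ acts on $\fn$ as $(\partial_kA(u))A(u)^{-1}$.

By ($*$), a Taylor coefficient of $A(u)$ of multidegree $\beta$ maps $\fn_\gamma$ into $\fn_{\gamma+\beta}$. The constant term is a power of $A$, so the Neumann series shows that $A(u)^{-1}$ has the same property. Comparing Taylor coefficients, we find that each $X\in\fg_\alpha$ maps $\fn_\gamma$ into $\fn_{\alpha+\gamma}$.

For $X,Y\in\fg$, the class of $[X,Y]$ depends only on $X$ and $\bar Y$. By antisymmetry it depends only on $\bar X$ and $\bar Y$. This defines the Lie algebra structure and proves \eqref{e:ad}. Nilpotency follows from $\fn_{\ge n_0}=0$. Pullbacks preserve brackets, so $A$ is an automorphism. Its powers $A^t$ grow at most polynomially in $|t|$, so its eigenvalues lie in $\T$.
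\end{proof}

\begin{proposition}\label{p:span}
Assume \textup{(iii)}. For every $x\in M$ and $0<\delta<\eps$, the vectors $\Lambda_u(x)w$, where $u,w\in\cP$ and $\|u\|_0<\delta$, span $T_xM$.
\end{proposition}

\begin{proof}
Suppose that a nonzero $p\in T^*_xM$ annihilates these vectors. We construct a mode that is not resonant.

By \eqref{e:n0}, we may take $c=\delta_0$ in \eqref{e:filter} when $|\alpha|\ge n_0$. Hence $p$ annihilates $E(x)$. By Lemma \ref{l:frame}, it defines a nonzero linear functional on $\fn_\C=\fn\otimes\C$.

Let $\fn^\mu\subset\fn_\C$ be the generalized eigenspace of $A$ for $\mu\in\T$, and put $\fn_\alpha^\mu=\fn^\mu\cap(\fn_\alpha\otimes\C)$. Define
\[
\fk=\sum_{\alpha\neq0}\ \sum_{\mu\in B^\alpha}\fn^\mu_\alpha.
\]
This is an $A$-invariant subalgebra, because $[\fn^\mu_\alpha,\fn^\nu_\gamma]\subset\fn_{\alpha+\gamma}^{\mu\nu}$ and $B^\alpha B^\gamma=B^{\alpha+\gamma}$.

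Let $\mu\in B^\alpha$ be an eigenvalue of $A$. Choose $c$ so that the function $\sum_tc_tz^t$ belongs to $C_c^\infty(B^\alpha)$, equals $1$ near $\mu$, and vanishes near the other eigenvalues. By symmetry, $\widehat c\in C_c^\infty(B^\alpha)$. The Jordan form of $A$ shows that $\sum_tc_tA^t$ is the spectral projection onto $\fn^\mu$. So \eqref{e:filter} says that $p$ annihilates $\fn^\mu_\alpha$. It follows that $\fk\ne\fn_\C$.

A subalgebra of a nilpotent Lie algebra that maps onto the abelianization is the whole algebra. Hence $\fk+[\fn_\C,\fn_\C]$ is a proper $A$-invariant subspace. Choose a nonzero functional $\psi$ on $\fn_\C$ that vanishes on this subspace and satisfies $\psi\circ A=\mu\psi$ for some $\mu\in\T$.

By Lemma \ref{l:frame}, there is a nonzero analytic one-form $\theta$ that vanishes on $E$ and takes the constant value $\psi(Z)$ on each $Z\in\fn$. For $X,Y\in\fg$,
\[
d\theta(X,Y)=-\theta([X,Y])=-\psi([\bar X,\bar Y])=0.
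\]
The fields in $\fg$ span $TM$, so $\theta$ is closed.

Apply \eqref{e:ad} to words $v$ of length one. It shows that $\psi\circ A(v)$ does not depend on $v$, and so equals $\mu\psi$. For $Y\in\fg$ we thus have $\theta(f_v^*Y)=\mu\psi(\bar Y)$, whereas $(f_v^*\theta)(f_v^*Y)=\psi(\bar Y)$. Hence $f_v^*\theta=\lambda\theta$ with $\lambda=\bar\mu$. Furthermore,
\[
\theta(\partial_kf_v)=(f_v^*\theta)(\Gamma^k_v)=\lambda\psi(\bar\Gamma_v^k)
\]
depends only on $v$. The form $f^*\theta$ is closed, so \eqref{e:mode} holds with an analytic $b$ such that $b(0)=0$ and $\partial_kb(v)=\lambda\psi(\bar\Gamma^k_v)$. In particular, $b_\alpha=0$ whenever $\psi$ vanishes on $\fn_\alpha$.

Suppose that $\lambda\in B^\alpha$. Then $\mu\in B^\alpha$, so $\psi$ vanishes on $\fn_\alpha^\mu\subset\fk$. It also vanishes on $\fn^\nu$ for every $\nu\ne\mu$. Hence it vanishes on $\fn_\alpha$, and $b_\alpha=0$. So the mode $(\theta,\lambda,b)$ is not resonant, which contradicts (iii).
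\end{proof}

\subsection{Step 4}

Assume (iii). The inverse system then satisfies (iii) as well. It is controllable, and its modes are the triples $(\theta,\lambda^{-1},-b/\lambda)$, where $(\theta,\lambda,b)$ is a mode of \eqref{e:sys} and $\lambda^{-1}=\bar\lambda$.

Call $u\in\cP_\eps$ \emph{regular at $x$} if $\Lambda_u(x)\cP=T_xM$. Define
\[
\cR=\{(x,S(u)x):x\in M,\ u\in\cP_\eps\text{ is regular at }x\}.
\]
Our aim is to show that $\cR=M\times M$. By \eqref{e:shift}, $\cR$ is invariant under $(\varphi\times\varphi)^{\pm1}$. A \emph{compact family} is a compact subset of $\cP_\eps\cap V$, where $V$ is a finite dimensional subspace of $\cP$. Derivatives on a compact family are taken along $V$.

\begin{lemma}\label{l:stable}
The set $\cR$ is open. For every compact $\cR_0\subset\cR$ there are a compact family $\cK$ and $\eta>0$ with the following property. If $(x,y)\in\cR_0$ and a $C^1$ map $\Psi$ into $M$ is within $\eta$ of $v\mapsto S(v)x$ in the $C^1$ norm on $\cK$, then $\Psi(v)=y$ at some $v\in\cK$ where $\Psi$ is a submersion.
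\end{lemma}

\begin{proof}
Let $u$ be regular at $x_0$, and put $y_0=S(u)x_0$. On a small closed $d$-dimensional ball in $\cP_\eps$ centered at $u$, the map $v\mapsto S(v)x_0$ is a diffeomorphism onto a neighborhood of $y_0$. By the inverse function theorem, every map that is $C^1$-close to it takes each value near $y_0$ at a point where its derivative is invertible. This proves both claims near $(x_0,y_0)$. Cover $\cR_0$ by finitely many such neighborhoods, and let $\cK$ be the union of the corresponding balls.
\end{proof}

Next we concatenate pulses. Let $u,v,u'$ range over a compact family, and put
\[
w_N=\tau^{-N}u+v+\tau^Nu'.
\]
Cutting $w_N$ at the times $\pm N/2$ gives $w_N=\tau^{-N}\tilde u+\tilde v+\tau^N\tilde u'$, where the three terms are supported in consecutive disjoint intervals. By \eqref{e:shift},
\[
\varphi^NS(w_N)\varphi^N=S(\tilde u')\varphi^NS(\tilde v)\varphi^NS(\tilde u).
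\]
The linear map $(u,v,u')\mapsto(\tilde u-u,\tilde v-v,\tilde u'-u')$ is $O(N^{-\infty})$ in each norm $\|\cdot\|_q$. In particular, $w_N\in\cP_\eps$ for large $N$. Lemma \ref{l:smooth} and the polynomial bounds on the $C^2$ norms of $\varphi^{\pm N}$ give
\begin{equation}\label{e:glue}
\varphi^NS(w_N)\varphi^N=S(u')\varphi^NS(v)\varphi^NS(u)+O(N^{-\infty}).
\end{equation}
The error is measured in the $C^1$ norm with respect to the pulses and the state, and it is uniform on the compact family. It remains $O(N^{-\infty})$ after composition with maps whose $C^2$ norms grow polynomially in $N$.

\begin{lemma}\label{l:krener}
For every $x\in M$ there are $y,y'\in M$ with $(x,y)\in\cR$ and $(y',x)\in\cR$.
\end{lemma}

\begin{proof}
By \eqref{e:inverse}, the second assertion is the first one for the inverse system. To prove the first, choose $u\in\cP_\eps$ for which $j=\dim\Lambda_u(x)\cP$ is maximal, and suppose that $j<d$. Let $H\subset\cP$ be a $j$-dimensional subspace on which $\Lambda_u(x)$ is injective.

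Choose $h_{1,N},\dots,h_{j,N}\in H$ such that the derivatives of $\varphi^NS(u)x$ in these directions are orthonormal. The norms of the $h_{i,N}$ grow at most polynomially in $N$. Along a subsequence, $\varphi^NS(u)x$ converges to a point $z$, and the orthonormal vectors converge to vectors $\xi_1,\dots,\xi_j\in T_zM$. By Proposition \ref{p:span}, there are $v\in\cP_\eps$ and $w\in\cP$ such that $\xi=\Lambda_v(z)w$ is not in the span of the $\xi_i$.

Taking $u'=0$ in \eqref{e:glue} and using \eqref{e:shift}, we get
\[
\varphi^NS(u+\tau^Nv)x=S(v)\varphi^NS(u)x+O(N^{-\infty}).
\]
Differentiate the left side with respect to $(u,v)$ in the directions $(h_{i,N},0)$ and $(0,w)$. Along the subsequence, these derivatives converge to the images of $\xi_1,\dots,\xi_j,\xi$ under $DS(v)(z)$, which are linearly independent. So the pulse $u+\tau^Nv$ has rank greater than $j$ at $x$ for some large $N$. This contradicts the choice of $u$.
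\end{proof}

\begin{lemma}\label{l:glue}
Let $\cR_0\subset\cR$ be compact and let $\cK'$ be a compact family. For all sufficiently large $N$, all $u,u'\in\cK'$ and all $x,y\in M$,
\[
\bigl(\varphi^NS(u)x,\ \varphi^{-N}S(u')^{-1}y\bigr)\in\cR_0\quad\Longrightarrow\quad(\varphi^Nx,\varphi^{-N}y)\in\cR.
\]
\end{lemma}

\begin{proof}
Take $\cK$ from Lemma \ref{l:stable}, and put $\Psi(v)=\varphi^{-N}S(u')^{-1}\varphi^NS(w_N)\varphi^Nx$. By \eqref{e:glue}, $\Psi$ differs from $v\mapsto S(v)\varphi^NS(u)x$ by $O(N^{-\infty})$ in the $C^1$ norm on $\cK$. So $\Psi$ takes the value $\varphi^{-N}S(u')^{-1}y$ at a point where it is a submersion. The corresponding pulse $w_N$ is regular at $\varphi^Nx$, and $S(w_N)\varphi^Nx=\varphi^{-N}y$.
\end{proof}

\begin{proposition}\label{p:all}
We have $\cR=M\times M$.
\end{proposition}

\begin{proof}
Call $(x,y)\in\cR$ \emph{recurrent} if $(\varphi^{-N}x,\varphi^{-N}y)$ lies in a fixed compact subset of $\cR$ for infinitely many $N\ge1$. For such a pair and any $u'\in\cP_\eps$, apply Lemma \ref{l:glue} with $u=0$ to the points $\varphi^{-2N}x$ and $S(u')y$. Together with the invariance of $\cR$, this gives
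\begin{equation}\label{e:rec}
(x,S(u')y)\in\cR\qquad\text{for all recurrent }(x,y)\in\cR\text{ and all }u'\in\cP_\eps.
\end{equation}

Assume (S). Every pair in $\cR$ is recurrent, so $\cR$ is transitive. It is symmetric because $S(u)^{-1}=S(-\check u)$. By Lemma \ref{l:krener}, it is an equivalence relation on $M$. Its classes are open and $M$ is connected, so $\cR=M\times M$.

Now assume (C). We first show that $\cR$ has full measure. By the Poincar\'e recurrence theorem, almost every pair in $\cR$ is recurrent. For $v\in\cP_\eps$, the map $\id\times S(v)$ preserves $\vol\times\vol$. So \eqref{e:rec} implies
\begin{equation}\label{e:inv}
\mathbf 1_\cR(x,S(v)y)=\mathbf 1_\cR(x,y)\qquad\text{for almost every }(x,y).
\end{equation}

Fix $y_0\in M$. By Lemma \ref{l:krener}, there is an affine family $v_s\in\cP_\eps$, with $s$ near $0$ in $\R^d$, such that $(y,s)\mapsto(y,S(v_s)y)$ is a local diffeomorphism at $(y_0,0)$. Apply \eqref{e:inv} to each $v_s$, use Fubini's theorem, and change variables. We obtain nonempty open sets $O\ni y_0$ and $O'$ such that $\mathbf 1_\cR(x,z)=\mathbf 1_\cR(x,y)$ for almost every $(x,y,z)\in M\times O\times O'$. Thus, for almost every $x$, the function $\mathbf 1_\cR(x,\cdot)$ is almost everywhere constant on $O$. Finitely many such sets $O$ cover the connected manifold $M$, so the same is true on $M$. Each section $\{y:(x,y)\in\cR\}$ is open and nonempty, so the constant is $1$. Hence $\cR$ has full measure.

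Finally, let $x,y\in M$ be arbitrary. Along a subsequence, $\varphi^{-N}x\to x_\infty$ and $\varphi^Ny\to y_\infty$. By Lemmas \ref{l:stable} and \ref{l:krener}, there are compact neighborhoods $P$ of $x_\infty$ and $Q$ of $y_\infty$, and compact sets $P'$ and $Q'$ of positive measure, such that $P\times P'$ and $Q'\times Q$ lie in $\cR$. By Lemma \ref{l:stable}, a single compact family $\cK'$ contains, for each pair in these two products, a pulse whose scattering map sends the first point to the second.

Choose a compact set $\cR_0\subset\cR$ of measure greater than $1-\vol(P')\vol(Q')$. It meets $\varphi^N(P')\times\varphi^{-N}(Q')$ for every $N$. So for large $N$ in the subsequence there are $u,u'\in\cK'$ with
\[
\bigl(\varphi^NS(u)\varphi^{-N}x,\ \varphi^{-N}S(u')^{-1}\varphi^Ny\bigr)\in\cR_0.
\]
Lemma \ref{l:glue}, applied to the points $\varphi^{-N}x$ and $\varphi^Ny$, gives $(x,y)\in\cR$.
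\end{proof}

\subsection{Step 5}

\begin{proof}[Proof of Theorem \ref{th:main}]
It remains to prove (iii)$\Rightarrow$(ii). By Proposition \ref{p:all}, Lemma \ref{l:stable} applies with $\cR_0=M\times M$. Let $\cK$ be the resulting compact family. Given $T$, put $N=\lfloor T/2\rfloor$, and associate with each pulse $v$ its periodization
\[
u_t=\sum_{j\in\Z}v_{t-N+jT},\qquad t=0,\dots,T-1.
\]
If $z^T=1$, then $\sum_{t<T}u^k_tz^{-t}=z^{-N}\widehat{v^k}(z)$. Hence $u\in V_T$. Also $\sum_t|u_t|\le\|v\|_0$, which is bounded on $\cK$.

Put $\tilde v_t=u_{t+N}$ for $-N\le t<T-N$, and $\tilde v_t=0$ otherwise. On the finite dimensional space containing $\cK$, the linear map $v\mapsto\tilde v-v$ is $O(T^{-\infty})$ in each norm $\|\cdot\|_q$. In particular, $\max_t|u_t|<\eps$ for all $v\in\cK$ when $T$ is large. By \eqref{e:S},
\[
F_u=\varphi^{T-N}S(\tilde v)\varphi^N.
\]

By Lemma \ref{l:smooth}, the $C^1$ distance on $\cK$ between $\Psi(v)=S(\tilde v)\varphi^Nx$ and $v\mapsto S(v)\varphi^Nx$ tends to zero as $T\to\infty$, uniformly in $x$. So for all large $T$ and all $x,y$, Lemma \ref{l:stable} gives $v\in\cK$ with $\Psi(v)=\varphi^{N-T}y$ at which $\Psi$ is a submersion. Its periodization $u$ satisfies $F_u(x)=y$. Since $v\mapsto u$ is a linear map into $V_T$, the control $u$ is regular at $x$.
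\end{proof}

\subsection{The corollaries}

\begin{proof}[Proof of Corollary \ref{c:top}]
If a controllable system has a mode, then $M$ fibers over the circle by Lemma \ref{l:modes} and Theorem \ref{th:tischler}. A compact manifold that fibers over the circle has $b_1>0$ and $\chi=0$. The first two assertions now follow from Theorem \ref{th:main}.

Conversely, let $\pi:M\to\T$ be a smooth submersion. Embed $M$ analytically in a Euclidean space by Theorem \ref{th:grauert}. Approximate $\pi$ in the $C^1$ norm by a complex-valued polynomial $P$. Then $P/|P|$ is an analytic submersion of $M$ onto $\T$. Let $\theta$ be the pullback of the angle form under this map. Let $X_1$ be the vector field orthogonal to $\ker\theta$ with $\theta(X_1)=1$, and let $X_2,\dots,X_m$ be the orthogonal projections of the ambient coordinate fields onto $\ker\theta$.

These fields are analytic and span $TM$. The time-one flows $f_v$ of $\sum_kv^kX_k$ define a system satisfying (S). It is controllable, because $M$ is connected and each point reaches a neighborhood of itself in one step. Finally, $f^*\theta=\theta+dv^1$, and this mode is not resonant if $1\notin B_1$.
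\end{proof}

\begin{proof}[Proof of Corollary \ref{c:state}]
Let $\gamma(u,x)$ be the closure of the trajectory $\{S(\mathbf 1_{(-\infty,t)}u)x:t\in\Z\}$. By Lemma \ref{l:smooth} with $q=0$, it depends continuously on $(u,x)\in\ell^1_0\times M$ in the Hausdorff distance. The cutting argument for \eqref{e:glue} shows that $\gamma(w_N,x)$ converges to the union of the successive trajectories of $u$, $v$ and $u'$, uniformly on compact families. Define $\cR_\Omega\subset\Omega\times\Omega$ in the same way as $\cR$, but using only pulses with $\gamma(u,x)\subset\Omega$.

The proof of Lemma \ref{l:stable} applies to $\cR_\Omega$. After shrinking the balls and neighborhoods used there, the pulses it produces have their trajectories in a fixed compact subset of $\Omega$. In the proof of Lemma \ref{l:krener}, for $x\in\Omega$, maximize the rank only over pulses with $\gamma(u,x)\subset\Omega$. There $z=S(u)x\in\Omega$, and Proposition \ref{p:span} lets us take $\|v\|_0$ so small that $\gamma(v,z)\subset\Omega$. So every $x\in\Omega$ is the first entry of a pair in $\cR_\Omega$.

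The proof of \eqref{e:rec}, with $\gamma(u',y)\subset\Omega$, shows that $\cR_\Omega$ is transitive. It is symmetric because $-\check u$ retraces the trajectory of $u$. Thus it is an equivalence relation on $\Omega$ with open classes, and $\cR_\Omega=\Omega\times\Omega$. Now carry out Step 5 with $\cR_0=\Omega_0\times\Omega_0$. Periodization moves the trajectories by $O(T^{-\infty})$, so they stay in $\Omega$ for large $T$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:pmp}]
If every mode is resonant, then by (ii) the feasible set is nonempty for all large $T$. It is compact, so a minimizer exists. Fix $x$. By Sard's theorem, almost every $y$ is a regular value of the restriction of $\cE_x$ to the relative interior of each face of the polytope $\Pi_T$. Let $u$ be feasible for such a $y$, and consider the face whose relative interior contains $u$. A covector $p$ as in the definition of abnormality annihilates the image under $D\cE_x(u)$ of the tangent space of this face. That image is $T_yM$, so $p=0$.

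If some mode is not resonant, let $n$ be the order of the root of unity $\lambda$. When $n$ divides $T$, Proposition \ref{p:nec} shows that the feasible targets form a null set and that $D\cE_x(u)$ is never surjective. Any nonzero covector annihilating its image shows that $u$ is abnormal.
\end{proof}

\end{document}
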